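# MULTISECTION BEYOND GOLDEN SECTION: THE OPTIMAL RATE FOR TWO CORES WITH EXPONENTIAL EVALUATION TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study root finding from sign evaluations on asynchronous cores, with a uniform prior, independent and identically distributed exponential evaluation times, and no stacking of queries. An interval of length $\ell$ earns the reward $\ell^{-r}$. For two cores, the Golden Section policy was known to be optimal when $r=1$. For two cores and every $r\in(0,1)$, we determine the optimal growth rate of the expected reward and attain it with an explicit policy that uses two allocations. This policy is within a factor $1.03$ of optimal for every computational budget. Golden Section has a strictly smaller rate, and it is suboptimal whenever its value is finite. For more cores, we bound the rate and show that policies with finitely many allocations approximate any finite optimal value.

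## 1 INTRODUCTION

Bisection is hard to parallelize when evaluations finish at unpredictable times. A query that was well placed when it started may be far from the center of the search interval when it returns. Pallone, Frazier, and Henderson (2014), henceforth PFH, formulated this *multisection problem* as a dynamic program. The root is uniformly distributed, evaluation times are exponential, and a final interval of length $\ell$ earns $\ell^{-r}$. A random deadline acts as a discount factor $\gamma$.

Their main result without stacking (PFH, Theorem 4) is that, for two cores and $r=1$, it is optimal to query at the golden-section points of Kiefer (1953). At $r=1$, however, every interior query doubles the expected reward, so placement matters only when $r<1$. For that range, PFH showed that Golden Section loses a factor no worse than $0.993$ *per step*. They also reported numerical evidence that it is optimal for large $\gamma$, and suggested that policies with finitely many allocations exist for any number of cores.

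Other closely related work concerns worst-case performance. Karp and Miranker (1968) and Gal and Miranker (1977) treat synchronous parallel search for a maximum and for a root. Ambainis, Bloch, and Schweizer (2002) show that the golden ratio governs binary search when each answer is delayed by one question. We know of no earlier determination of the optimal rate in the PFH model without stacking for any $r<1$.

Our main findings concern two cores and $r\in(0,1)$. Let $\theta$ be the positive solution of

$$2\theta^{2r}=(\theta+1)^r+(2\theta+1)^r. \tag{1}$$

Consider the policy that cuts a fresh interval in the proportions $\theta:1:\theta$, and otherwise cuts the longer side of the running query in the proportions $1:\theta$. After $j$ evaluations it earns at least $\theta^{rj}$ in expectation, and no policy earns more than $1.03\,\theta^{rj}$. Hence the optimal value is finite exactly when $\gamma<\theta^{-r}$. As $\gamma$ rises to this threshold the value diverges, but the additive regret of our policy stays bounded.

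Golden Section has a strictly smaller rate, and it is optimal only in the degenerate range where its own value is infinite. The difference in rates is numerically small, which may explain the earlier computational evidence. We do not identify an exactly optimal policy below the threshold, or the exact rate for three or more cores.

The proof bounds the value by a maximum of functions that are additive over the gaps between queries, with coefficients in an invariant polygon. Representing a value by a set of coefficient vectors goes back to Smallwood and Sondik (1973). Certifying a growth rate by an invariant polytope is a known method for joint spectral radii (Guglielmi and Protasov 2013). We borrow these ideas, but use no theorem from either paper.

Section 2 states the model, and Section 3 constructs the upper bound. Section 4 proves the two-core results and extends the rate to $r\le 0$. Section 5 treats larger numbers of cores.

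## 2 PROBLEM SPECIFICATION

There are $n$ cores, and the root $X^*$ is uniform on $(0,1)$. A query reveals on which side of it the root lies. Evaluation times are independent and exponential with rate $\lambda$.

### 2.1 States and Allocations

Running queries divide the current search interval into *gaps*. We record a state as the list $S=(g_0,\dots,g_m)$ of gap lengths, and write $\|S\|=\sum_k g_k$. The initial state is $S_0=(1)$.

At epoch $j$, the idle cores split gaps of $S_j$ to form an *allocation* $X_j=(g_0,\dots,g_n)$. Each query is equally likely to finish first. If the $i$th one does, then $S_{j+1}$ is $(g_0,\dots,g_{i-1})$ or $(g_i,\dots,g_n)$, with probabilities proportional to their lengths. We call these $2n$ lists the *children* of $X_j$. Zero gaps are allowed, but every query between two retained gaps keeps running. This is the no-stacking model of PFH.

### 2.2 Policies and Rewards

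A policy may use past states, past allocations and independent randomization. This class includes the stationary policies of PFH. The two-core policies of Section 4 are stationary and deterministic.

The reward is $R(S)=\|S\|^{-r}$. Except in Section 4.5, we fix $r\in(0,1)$. We always write $p=1-r$. The reward is collected at an independent exponential time of rate $\alpha$. With $\gamma=n\lambda/(\alpha+n\lambda)\in(0,1)$, the value of a policy and the optimal value are

$$V^\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb E^\pi R(S_j),\qquad V=\sup_\pi V^\pi. \tag{2}$$

The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line.

## 3 AN UPPER BOUND ON THE VALUE FUNCTION

### 3.1 One-Step Recursion

For a function $F$ on states that is homogeneous of degree $p$, let $PF(X)=n^{-1}\sum_{S'}F(S')$, where $S'$ runs over the children of $X$. A child has probability $\|S'\|/(n\|X\|)$, so

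$$\mathbb E\left[\frac{F(S_{j+1})}{\|S_{j+1}\|}\,\middle|\,S_0,X_0,\dots,S_j,X_j\right]=\frac{PF(X_j)}{\|S_j\|}. \tag{3}$$

We merge gaps with Hölder's inequality. For nonnegative vectors $d$ and $g$,

$$\sum_k d_k^r g_k^p\le\Big(\sum_k d_k\Big)^r\Big(\sum_k g_k\Big)^p. \tag{4}$$

Suppose that $d$ is positive and $\sum_k g_k=1$. Equality holds at $g=d/\sum_k d_k$, and the Hessian of the left side in $g$ is at most $-rp\min_k d_k^r$ times the identity. The two sides of (4) therefore differ by at least

$$\frac{rp}{2}\,\min_k d_k^r\;\Big|\,g-\frac{d}{\sum_k d_k}\Big|^2. \tag{5}$$

### 3.2 An Invariant Polygon

From here through Section 4, $n=2$. Let $\varphi=(1+\sqrt5)/2$, and let

$$M(x,y)=\left(\frac{x^r+y^r}{2}\right)^{1/r}.$$

This power mean is increasing, concave, and at most the arithmetic mean.

Equation (1) reads $\theta^2=M(\theta+1,2\theta+1)$. The ratio $M(u+1,2u+1)/u^2$ is strictly decreasing in $u>0$. It exceeds $1$ at $u=\varphi$ and is below $1$ at $u=2$. Thus $\theta$ is unique and $\varphi<\theta<2$. Put

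$$q=\theta+1,\qquad D=2\theta+1,\qquad \eta=(\theta^2/q)^p,\qquad L=\theta+\eta q.$$

Since $\theta^2>q$, we have $\eta>1$ and $D<\theta q$. Define

$$\mathcal P=\{(x,y)\in[0,\infty)^2:\ x+y\le D,\ \ x+\eta y\le L,\ \ \eta x+y\le L\}.$$

This polygon is symmetric, and its first two constraints meet at the vertex $(\theta,q)$. Let $d^*=(\theta,1,\theta)$.

**Lemma 1** For $(i_1,o_1),(i_2,o_2)\in\mathcal P$, let

$$d=(d_0,d_1,d_2)=\theta^{-1}\big(M(D,o_1),\ M(i_1,i_2),\ M(D,o_2)\big). \tag{6}$$

Then $(d_0,d_1+d_2)\in\mathcal P$. More strongly, $(1+c|d-d^*|^2)\,(d_0,d_1+d_2)\in\mathcal P$.

*Proof.* Write $i_k=\theta+a_k$ and $o_k=q+b_k$. The constraints of $\mathcal P$ give

$$e_0:=-(a_1+b_1)\ge0,\qquad e_k:=-(a_k+\eta b_k)\ge0\quad(k=1,2).$$

The concave function $M(D,\cdot)$ has value $\theta^2$ and slope $\eta/2$ at $q$. Hence

$$\delta_k:=2\theta^2+\eta b_k-2M(D,o_k)\ge0.$$

Also $\mu:=i_1+i_2-2M(i_1,i_2)\ge0$. With $x=d_0$ and $y=d_1+d_2$, we have

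$$2\theta(x-\theta)=\eta b_1-\delta_1,\qquad 2\theta(y-q)=a_1-e_2-\delta_2-\mu.$$

The slacks of the three constraints at $(x,y)$ therefore satisfy

$$\begin{aligned}
2\theta(D-x-y)&=e_1+\delta_1+e_2+\delta_2+\mu,\\
2\theta(L-x-\eta y)&=\eta e_0+\delta_1+\eta(e_2+\delta_2+\mu),\\
L-\eta x-y&=(D-x-y)+(\eta-1)(q-x).
\end{aligned}$$

The first two are nonnegative. The third is at least a positive constant, because $x\le D/\theta<q$. This proves the first claim.

The function $M(D,\cdot)$ is strictly concave on $[0,D]$ and has negative second derivative at $q$, so $\delta_k\ge cb_k^2$. Moreover $|a_k|\le e_k+\eta|b_k|$ and $|a_1|\le e_0+|b_1|$, and all these quantities are bounded. Each slack is thus at least $c\sum_k(a_k^2+b_k^2)$.

The vector $d$ is bounded, and it is smooth near $a=b=0$, where it equals $d^*$. So each slack is at least $c|d-d^*|^2$. The left sides of the constraints are at most $L$, and the second claim follows. □

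### 3.3 From the Polygon to a Potential

A two-core state has one gap or two. Define

$$\Phi(\ell)=D^r\ell^p,\qquad \Phi(s,t)=\max_{(x,y)\in\mathcal P}\,(x^rs^p+y^rt^p).$$

The objective is concave. Its gradient at $(\theta,q)$ is proportional to $((s/\theta)^p,(t/q)^p)$, and the normal cone there is generated by $(1,1)$ and $(1,\eta)$. So for $(s,t)\ne(0,0)$,

$$(\theta,q)\text{ attains }\Phi(s,t)\iff q/\theta\le t/s\le\theta. \tag{7}$$

For an allocation $X$ allowed in state $S$, define the *slack* $\Delta(S,X)=\theta^r\Phi(S)-P\Phi(X)$. Let $\kappa=(\eta D/L)^r$.

**Theorem 2** Every allowed pair satisfies $\Delta(S,X)\ge0$. Furthermore $\kappa<1.03$, and

$$\kappa^{-1}D^r\|S\|^p\le\Phi(S)\le D^r\|S\|^p. \tag{8}$$

*Proof.* Let $X=(g_0,g_1,g_2)$. Choose $(i_1,o_1)$ attaining $\Phi(g_1,g_0)=\Phi(g_0,g_1)$, and $(i_2,o_2)$ attaining $\Phi(g_1,g_2)$. With $d$ as in (6),

$$P\Phi(X)=\tfrac12\big[(D^r+o_1^r)g_0^p+(i_1^r+i_2^r)g_1^p+(D^r+o_2^r)g_2^p\big]=\theta^r\sum_k d_k^rg_k^p.$$

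Up to reflection, either $S=(g_0,g_1+g_2)$ or $S$ has one gap. In these two cases set, respectively,

$$B=d_0^rg_0^p+(d_1+d_2)^r(g_1+g_2)^p,\qquad B=(d_0+d_1+d_2)^r\|S\|^p.$$

In both cases Lemma 1 gives $\Phi(S)\ge(1+c|d-d^*|^2)^rB$. Since $d$ is bounded,

$$\theta^{-r}\Delta(S,X)\ \ge\ c\,|d-d^*|^2\,\Phi(S)+\Big(B-\sum_k d_k^rg_k^p\Big). \tag{9}$$

The last term is nonnegative by (4), so $\Delta\ge0$.

The upper bound in (8) also follows from (4). For the lower bound, note that $L/\eta=q+\theta/\eta\le D$, so the point $(L/\eta)(s,t)/(s+t)$ lies in $\mathcal P$.

Finally, the weighted arithmetic–geometric mean inequality gives $(q+\theta/\eta)/D\ge\eta^{-\theta/D}$. Using $\theta/D<2/5$, $\theta^2/q<4/3$ and $rp\le1/4$, we obtain

$$\kappa\le(4/3)^{2rp/5}\le(4/3)^{1/10}<1.03.\qquad\square$$

## 4 POLICY STRUCTURE FOR TWO CORES

### 4.1 Two Allocations Instead of One

For $u>1$, define the policy $\pi_u$ as follows.

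- If the state has one gap, split it in the proportions $u:1:u$.
- If it has two gaps, split the longer one in the proportions $1:u$, with the smaller piece next to the running query. Break ties to the right.

Up to scaling and reflection, $\pi_u$ visits only the states $(1)$, $(1,u)$ and $(u,u+1)$. It uses only the allocations

$$(u,1,u)\qquad\text{and}\qquad(u+1,u,u^2). \tag{10}$$

These are proportional when $u=\varphi$, and $\pi_\varphi$ is the Golden Section policy. Our policy is $\pi^*=\pi_\theta$.

Call a state *regular* if it has one gap, or if the ratio of its longer gap to its shorter gap lies in $[q/\theta,\theta]$. This interval is contained in $(1,q)$. All states visited by $\pi^*$ are regular.

The allowed pairs $(S,X)$ with $\|S\|=1$ form a compact set on which $\Delta$ is continuous. Let $Z$ be the subset on which $\Delta=0$.

**Lemma 3** A pair with $\|S\|=1$ lies in $Z$ if and only if $S$ is regular and $X=\pi^*(S)$. On a neighborhood of $Z$,

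$$\Delta(S,X)\ge c\,|X-\pi^*(S)|^2.$$

*Proof.* Let $S$ be regular and $X=\pi^*(S)$. If $S$ has one gap, each outer gap of $X$ is $\theta$ times the middle gap. If $S=(s,t)$ with $s<t$, these two ratios are $qs/t$ and $\theta$. All of them lie in $[q/\theta,\theta]$.

By (7), we may take $(i_k,o_k)=(\theta,q)$ in the proof of Theorem 2. Then $d=d^*$ and $B=\Phi(S)$. The pieces of the split gap are proportional to the corresponding entries of $d^*$, so (4) is tight and $\Delta=0$.

Conversely, let $\Delta=0$. By (9), $d=d^*$ and $\Phi(S)=B=\sum_k d_k^rg_k^p$. If $S$ has one gap, (5) makes $X$ proportional to $d^*$. If $S=(g_0,g_1+g_2)$, then $(\theta,q)$ attains $\Phi(S)$. By (7), $S$ is regular and its longer gap was split. By (5), $g_1:g_2=1:\theta$.

Near $Z$, (8) and (9) give $|d-d^*|^2\le C\Delta$, so the entries of $d$ are bounded away from zero. The split gap is the longest one and has length at least $1/2$. By (5) and (9), its proportions are within $C\sqrt\Delta$ of those of the corresponding entries of $d$. They are therefore within $C\sqrt\Delta$ of those of $d^*$. □

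### 4.2 The Optimal Rate

We can now prove the main result.

**Theorem 4** Let $n=2$ and $r\in(0,1)$. For every $j\ge0$,

$$\theta^{rj}\le\mathbb E^{\pi^*}R(S_j)\le\sup_\pi\mathbb E^\pi R(S_j)\le\kappa\,\theta^{rj},$$

where $\kappa<1.03$. If $\gamma\theta^r\ge1$, then $V^{\pi^*}=V=\infty$. Otherwise,

$$\frac{1-\gamma}{1-\gamma\theta^r}\le V^{\pi^*}\le V\le\kappa\,\frac{1-\gamma}{1-\gamma\theta^r}.$$

*Proof.* By (3) and Theorem 2, every policy satisfies

$$\mathbb E^\pi\big[\Phi(S_j)/\|S_j\|\big]\le D^r\theta^{rj}.$$

By Lemma 3, equality holds for $\pi^*$. By (8), $\Phi(S_j)/\|S_j\|$ lies between $\kappa^{-1}D^rR(S_j)$ and $D^rR(S_j)$. This gives the first display, and (2) gives the rest. □

As $r\uparrow1$ we have $\theta\to2$ and $\kappa\to1$, so both bounds tend to the risk-neutral value found by PFH.

The guarantee for $\pi^*$ also holds without the prior, up to a constant.

**Theorem 5** For every fixed root $z\in(0,1)$, the expected reward of $\pi^*$ at epoch $j$ is at least $(5/6)^r\theta^{rj}$.

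*Proof.* Regard gaps as half-open. Give a single gap the weight $D$. In a two-gap state, give the shorter gap weight $\theta$ and the longer gap weight $q$. Give the gaps of an allocation the weights $d^*$. Let $\omega_j$ be the weight divided by the length, for the gap of $S_j$ that contains $z$. Splitting according to $\pi^*$ preserves this ratio.

When a query returns, the middle weight changes from $1$ to $\theta$. An outer weight changes from $\theta$ to $D$ or $q$, with equal probabilities. By (1), $\omega_j^r$ is multiplied in expectation by $\theta^r$ in either case. Hence $\mathbb E\,\omega_j^r=D^r\theta^{rj}$.

In the three states visited, $\omega_j\|S_j\|\in\{D,\ \theta q,\ q^2/\theta\}$, and the largest of these is $\theta q$. Finally, $D/(\theta q)=1/\theta+1/q>5/6$. □

### 4.3 Large Budgets: Bounded Regret

The factor $\kappa$ disappears as $\gamma$ approaches the threshold.

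**Theorem 6** Let $n=2$ and $r\in(0,1)$. There is a constant $C$, depending only on $r$, such that $V-V^{\pi^*}\le C$ for all $\gamma<\theta^{-r}$. In particular, $V^{\pi^*}/V\to1$ as $\gamma\uparrow\theta^{-r}$.

*Proof.* We first construct a correction to $\Phi$. For a constant $K$, consider the following equation for a bounded function $h$ on $[1,q]$:

$$h(u)=(1+u)^p-K(\theta^r+q^ru^p)+\tfrac12\theta^{-r}(u/q)^p\,\big[h(\theta)+h(q/u)\big]. \tag{11}$$

The right side is a contraction of modulus at most $\theta^{-r}$ in the supremum norm. Its fixed point is $h=h_1-Kh_2$, where $h_1$ and $h_2$ are positive and do not depend on $K$. We may therefore choose $K>0$ such that

$$D^p-KD+\theta^{-r}h(\theta)=0. \tag{12}$$

Given the number $h(\theta)$, the equations (11) at $u$ and $q/u$ form a nonsingular linear system with smooth coefficients. Hence $h$ is smooth.

Set $H(s,t)=H(t,s)=s^ph(t/s)$ when $1\le t/s\le q$, and set $H=0$ on all other states. Define

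$$G(S,X)=\|S\|^p-K\Phi(S)-H(S)+\theta^{-r}PH(X).$$

By (12), $G(S,\pi^*(S))=0$ when $S$ has one gap. For $S=(1,u)$ with $1<u<q$, equation (11) gives

$$G(S,\pi^*(S))=K\big(\theta^r+q^ru^p-\Phi(1,u)\big)\le0,$$

with equality when $S$ is regular.

Near $Z$, every two-gap state among $S$ and the children of $X$ has its ratio in a compact subset of $(1,q)$. So $PH$ is Lipschitz there, and Lemma 3 yields

$$G\le C|X-\pi^*(S)|\le C\sqrt\Delta.$$

On the remaining pairs with $\|S\|=1$, $G$ is bounded and $\Delta\ge c$ by compactness. By homogeneity, every pair satisfies

$$G\le C\sqrt{\Delta\,\|S\|^p}. \tag{13}$$

Fix a policy $\pi$ and put $\varepsilon=1-\gamma\theta^r>0$. Write

$$\langle F\rangle=\sum_{j\ge0}\gamma^j\,\mathbb E^\pi\big[F(S_j,X_j)/\|S_j\|\big].$$

If $|F|\le C\|S\|^p$, then by Theorem 4 this series converges absolutely and is $O(1/\varepsilon)$, uniformly in $\pi$. Telescoping with (3) gives

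$$\varepsilon\langle\Phi\rangle+\gamma\langle\Delta\rangle=D^r,\qquad \langle H-\theta^{-r}PH\rangle=-\theta^{-r}\varepsilon\langle PH\rangle=O(1).$$

Consequently,

$$\frac{V^\pi}{1-\gamma}=\big\langle\|S\|^p\big\rangle=\frac{KD^r}{\varepsilon}+\Big\langle G-\frac{K\gamma}{\varepsilon}\Delta\Big\rangle+O(1). \tag{14}$$

Suppose that $\gamma\ge\theta^{-r}/2$. By (13) and completing the square,

$$G-\frac{K\gamma}{\varepsilon}\Delta\le\frac{C^2\varepsilon}{4K\gamma}\,\|S\|^p.$$

So the middle term on the right of (14) is bounded above, uniformly in $\pi$ and $\gamma$. It vanishes for $\pi^*$, and thus $V-V^{\pi^*}\le C$.

For $\gamma<\theta^{-r}/2$, Theorem 4 gives $V\le2\kappa$. The last assertion holds because $V\to\infty$ as $\gamma\uparrow\theta^{-r}$. □

### 4.4 Golden Section Falls Short

Let $\beta(z)=z^p+(1-z)^p$. By (3), an allocation multiplies the expected reward by the average of $\beta$ over the relative positions of its queries. Golden Section thus earns exactly $\beta_g^j$ at epoch $j$, where $\beta_g=\beta(\varphi^{-2})$.

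**Theorem 7** Let $n=2$ and $r\in(0,1)$.

1. **Smaller rate:** $\beta_g<\theta^r$.
2. **Domination:** $\mathbb E^{\pi_{5/3}}R(S_j)>\beta_g^j$ for every $j\ge1$.

In particular, Golden Section is optimal if and only if $\gamma\beta_g\ge1$, that is, if and only if its value is infinite.

*Proof.* Up to scaling and reflection, Golden Section uses two pairs $(S,X)$. Neither lies in $Z$, since $\varphi\ne\theta$. Hence $P\Phi\le(\theta^r-c)\Phi$ along its trajectory. By (3) and (8), $\beta_g^j\le\kappa(\theta^r-c)^j$ for all $j$. This proves the first part.

For the second part, put $v=(1-2z)^2$. The binomial series gives

$$\beta(z)=2^r\Big(1-\sum_{k\ge1}c_kv^k\Big),\qquad c_k=\left|\binom{p}{2k}\right|,$$

and the $c_k$ are positive and decreasing. Both golden queries have $v=w$, where $w=9-4\sqrt5=0.055728\ldots$

For $u=5/3$, both queries of the first allocation in (10) have $v=9/169<w$. Its factor therefore exceeds $\beta_g$.

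The queries of the second allocation have $v_1=1/16$ and $v_2=49/1024$, so $v_2<w<v_1$. Hence

$$\begin{aligned}
\sum_{k\ge1}c_k(v_1^k+v_2^k-2w^k)&\le c_1\Big[(v_1+v_2-2w)+\sum_{k\ge2}(v_1^k-w^k)\Big]\\
&=c_1\Big[\Big(\frac{113}{1024}-2w\Big)+\Big(\frac1{240}-\frac{w^2}{1-w}\Big)\Big]\\
&<c_1(-0.0011+0.0009)<0.
\end{aligned}$$

So this factor also exceeds $\beta_g$, which proves the second part. The final statement follows from (2). □

For example, at $r=1/2$ we have $\theta^r\approx1.4053$ and $\beta_g\approx1.4042$. With $\gamma=0.712$, Golden Section has finite value while $\pi^*$ has infinite value.

### 4.5 Stronger Aversion to Risk

The rate extends to $r\le0$, which covers expected information and expected interval length. Define the certainty equivalent

$$\mathcal C_j^\pi=\big(\mathbb E^\pi\|S_j\|^{-r}\big)^{1/r},$$

interpreted as $\exp(-\mathbb E^\pi\log\|S_j\|)$ at $r=0$. Define $\theta$ by $\theta^2=M(\theta+1,2\theta+1)$, where $M$ is the geometric mean at $r=0$. As before, the solution is unique and lies in $(\varphi,2)$. It is continuous in $r$.

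**Theorem 8** Let $n=2$ and $r<1$. For every $j\ge0$,

$$\theta^j\le\mathcal C_j^{\pi_\theta}\le\sup_\pi\mathcal C_j^\pi\le\tfrac53\,\theta^j.$$

*Proof.* We have $\eta D/L<D/q<5/3$, so the case $r>0$ follows from Theorem 4.

For $r<0$, the mean $M$ is still increasing, concave, and at most the arithmetic mean. So the first claim of Lemma 1 holds for pairs with positive coordinates. Define $\Phi(s,t)$ as the infimum of $x^rs^p+y^rt^p$ over such pairs in $\mathcal P$.

Inequality (4) now reverses. The proof of Theorem 2, with approximate minimizers, gives

$$P\Phi\ge\theta^r\Phi,\qquad D^r\|S\|^p\le\Phi(S)\le(L/\eta)^r\|S\|^p.$$

The objective is now convex, and its negative gradient at $(\theta,q)$ has the direction used in (7). Thus (7) persists, and so does the equality $P\Phi=\theta^r\Phi$ along $\pi_\theta$. Iterating (3) and raising to the negative power $1/r$ gives the claim.

For $r=0$, let $r\downarrow0$. The upper bound passes to the limit because a geometric mean is at most any power mean of positive order. The lower bound passes to the limit because, under $\pi_u$, there are finitely many outcomes at epoch $j$, with positive lengths and probabilities continuous in $u$. □

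At $r=0$, $\theta^4=(\theta+1)(2\theta+1)$. The best information rate is therefore $\log_2\theta\approx0.9633$ bits per evaluation, against $0.9594$ for Golden Section.

For $r<0$ we have $\theta+1\le\theta^2\le2^{-1/r}(\theta+1)$, so $\theta\to\varphi$ as $r\to-\infty$. Golden Section is thus the limit of the rate-optimal policies under infinite risk aversion.

## 5 POLICY STRUCTURE FOR LARGER NUMBERS OF CORES

### 5.1 Diminishing Returns

We return to $r\in(0,1)$. Let $A_j(n)=\sup_\pi\mathbb E^\pi R(S_j)$ when there are $n$ cores.

**Theorem 9** For all $n\ge2$ and $j\ge0$,

$$\Big(\frac{2}{2-r}\Big)^j\le A_j(n+1)\le A_j(n)\le\kappa\,\theta^{rj}.$$

*Proof.* For the lower bound, send each idle core to an independent uniform point of the current interval. Given the completed queries and their answers, the allocated queries and the root are then independent and uniform on that interval. This follows by induction: a uniform point that is kept when it falls in the new interval, and redrawn there otherwise, is uniform on the new interval. Each epoch therefore multiplies the expected reward by $\int_0^1\beta(z)\,dz=2/(2-r)$.

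For the middle inequality, we simulate a policy for $n+1$ virtual cores on $n$ real ones. One virtual core, chosen uniformly, is dormant. The real cores run the queries of the others.

When a query finishes, report it to the simulated policy and carry out the resulting reassignments. Then, with probability $1/(n+1)$, make the virtual core that just finished dormant, and give its real core the current query of the previously dormant one. No surviving real query is interrupted.

Suppose that the dormant label is uniform, given the root and the simulated history. Then the finishing label is uniform on all $n+1$ labels. Given the finishing label, the dormant label is uniform on the other $n$. After the random exchange it is again uniform on all $n+1$. By induction, the search intervals have the same law as under the simulated policy.

The last inequality follows from the middle one and Theorem 4. □

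At a fixed wall-clock time $t$, the number of epochs is Poisson with mean $n\lambda t$ and is independent of the sequence of states. For $n\ge2$, the best expected reward at time $t$ therefore lies between

$$\exp\Big(\frac{n\lambda t\,r}{2-r}\Big)\qquad\text{and}\qquad\kappa\exp\big(n\lambda t(\theta^r-1)\big).$$

The exponent is of order $n$ even without stacking. However, no $n\ge2$ attains the factor $2^r$ per evaluation that stacking provides (PFH, Section 5.3).

### 5.2 Finitely Many Allocations

PFH found policies with finitely many allocations for $n\le3$. Such policies exist for every $n$, and they come arbitrarily close to any finite optimal value.

**Theorem 10** Let $n\ge2$ and $r\in(0,1)$, and suppose that $V<\infty$. For every $\varepsilon>0$, some stationary deterministic policy $\pi$ uses finitely many allocations, up to scaling, and satisfies $V^\pi\ge V-\varepsilon$.

*Proof.* For $N\ge2$, let $\mathbb G_N$ be the set of allocations whose gaps are proportional to integers in $\{1,\dots,N\}$. Any child of such an allocation can be completed within $\mathbb G_N$. To do so, repeatedly split an integer gap of size at least two, first doubling all gaps whenever they all equal one.

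Choose a policy and a depth $J$ for which the sum (2), truncated at $J$, exceeds $V-\varepsilon$. By conditioning on its randomization, we may take the policy to be deterministic. Its first $J$ epochs form a finite tree.

Fix the rank at which each new query is inserted in this tree. The feasible query positions then form a polytope, on which the truncated value is continuous. The polytope contains a point with all gaps positive, so rational points with all gaps positive are dense in it. We may thus assume that all allocations in the tree lie in one $\mathbb G_N$. Continuing within $\mathbb G_N$ gives a policy whose value exceeds $V-\varepsilon$.

It remains to obtain stationarity. The problem restricted to $\mathbb G_N$ has finitely many normalized states. Let $U$ be its vector of optimal values divided by $1-\gamma$. Each entry is finite, because $V<\infty$ and each state is reachable from $S_0$ with positive probability.

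Choose a maximizing allocation in each Bellman equation. This gives a stationary policy and a nonnegative matrix $Q$ with $U=\mathbf 1+QU$. Then $QU\le(1-1/\max U)\,U$, so $Q^kU\to0$. Hence $U=\sum_{k\ge0}Q^k\mathbf 1$, and this stationary policy attains the restricted optimum. □

## REFERENCES

Ambainis, A., S. A. Bloch, and D. L. Schweizer. 2002. "Delayed binary search, or playing twenty questions with a procrastinator". *Algorithmica* 32 (4).

Gal, S., and W. L. Miranker. 1977. "Optimal sequential and parallel search for finding a root". *Journal of Combinatorial Theory, Series A* 23 (1): 1–14.

Guglielmi, N., and V. Protasov. 2013. "Exact computation of joint spectral characteristics of linear operators". *Foundations of Computational Mathematics* 13 (1): 37–97.

Karp, R. M., and W. L. Miranker. 1968. "Parallel minimax search for a maximum". *Journal of Combinatorial Theory* 4 (1): 19–35.

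Kiefer, J. 1953. "Sequential minimax search for a maximum". *Proceedings of the American Mathematical Society* 4 (3): 502–506.

Pallone, S., P. I. Frazier, and S. G. Henderson. 2014. "Multisection: Parallelized bisection". In *Proceedings of the 2014 Winter Simulation Conference*, edited by A. Tolk, S. Y. Diallo, I. O. Ryzhov, L. Yilmaz, S. Buckley, and J. A. Miller. IEEE.

Smallwood, R. D., and E. J. Sondik. 1973. "The optimal control of partially observable Markov processes over a finite horizon". *Operations Research* 21 (5): 1071–1088.
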